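# Max-min versus min-max regret with a constant number of scenarios: an approximation scheme for matroid intersection and two separations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known general approximation schemes for robust versions of combinatorial problems need a pseudo-polynomial algorithm. For the classical polynomial problems that they cover, the max-min, min-max and min-max regret criteria behave alike. We study what happens beyond this setting, for a constant number $k$ of scenarios.

We give a deterministic polynomial-time approximation scheme for the max-min version of the common base problem, for two arbitrary matroids and non-negative profits. In the oracle model, this version has no pseudo-polynomial algorithm. In the same model, we prove that any ratio below 2 for the min-max regret version requires exponentially many queries, which is tight for two scenarios. Finally, we construct a polynomial problem whose min-max and max-min versions have fully polynomial-time approximation schemes, but whose min-max regret version is *NP*-hard to approximate within any ratio below $k$, for each $k\ge2$. This ratio is also tight.

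**Keywords:** max-min, min-max regret, approximation, ptas, matroid intersection, common base, oracle lower bound.

## 1 Introduction

When the coefficients of an objective function are uncertain, one may list their plausible values as $k$ *scenarios* and ask for one solution that is good under all of them. The max-min criterion (min-max for costs) judges a solution by its worst value. The min-max regret criterion judges it by its largest distance to a scenario optimum. We refer to [2] for a survey.

For constant $k$, Aissi, Bazgan and Vanderpooten [1] characterized the existence of a fully polynomial-time approximation scheme (fptas). The max-min and min-max versions have one if and only if they can be solved in time polynomial in the input size and the largest coefficient. For the regret version of a polynomial problem, the largest coefficient is replaced by a bound on the optimal regret. Their work raises two questions.

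- What can be done when no pseudo-polynomial algorithm exists? The conclusion of [1] asks for techniques covering this case.
- Is regret really harder to approximate than the other criteria? The example given in [1] is the knapsack problem, which is already *NP*-hard with one scenario.

Matroid intersection is a natural test for both questions. It is polynomial, and it contains spanning trees, arborescences and assignments. For matroids represented by matrices, the randomized pseudo-polynomial algorithm of [6] gives a randomized fptas for the max-min version through [17]. For assignments, the preprint [9] announces a deterministic algorithm for the underlying exact problem. For general matroids, however, the exact problem needs exponentially many oracle queries [15].

Schemes for matroid intersection with additional linear constraints are known when any common *independent set* is acceptable [4, 8]; see also [3, 14]. These methods discard some elements, so they do not return a base. Recently, Chekuri et al. [7] reduced the maximization of one submodular function over common bases to submodular orienteering. We know of no published approximation scheme for the max-min common base problem, even for two scenarios.

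In this paper we give such a scheme, for every constant $k$ and non-negative profits. It runs a local search that only makes exchanges losing little profit. If the search stalls, a small but significant share of the profit of an optimal solution lies in a set that interacts weakly with the rest of the instance. We show that this share can be replaced at almost no loss, without knowing the rest of the optimal solution. After a bounded number of replacements, the local search succeeds.

We then answer the second question in two ways. For matroid intersection in the oracle model, the regret version cannot be approximated within a ratio below 2. For a specially constructed polynomial problem, the min-max and max-min versions have fptas's, whereas the $k$-approximation of [1] for regret is optimal unless $P=NP$.

Several ingredients have earlier sources. Improving cycles of restricted weight are used for exact matching in [10], and local search on common bases is used in [7]. Our decomposition of digraphs is a simple form of Seymour's ball growing [19]. The balancing of scenarios follows Blackwell's approachability argument [5]. Hiding a base in a matroid is a classical device [16], applied to exact matroid intersection in [15].

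Section 2 gives the definitions and the facts on matroids that we use. Section 3 contains the approximation scheme and the two separations. Section 4 applies the scheme to multi-objective, approximately exact, and orientation problems.

## 2 Preliminaries

### 2.1 Max-min, min-max and min-max regret versions

An instance of a problem $\mathcal P$ describes a family of subsets of a set $E$ of size $m$, called solutions. Scenario $s\in\{1,\dots,k\}$ is a vector $c^s\in\mathbb N^E$, and $val(B,s)=\sum_{e\in B}c^s_e$. Let $val^*_s$ be the optimal value in scenario $s$.

MAX-MIN $\mathcal P$ maximizes $\min_s val(B,s)$, and MIN-MAX $\mathcal P$ minimizes $\max_s val(B,s)$. MIN-MAX REGRET $\mathcal P$ minimizes $\max_s|val(B,s)-val^*_s|$. The *exact version* of $\mathcal P$ asks for a solution of a prescribed value in a single scenario.

### 2.2 Approximation

A *ptas* gives ratio $1+\varepsilon$ in polynomial time for each fixed $\varepsilon>0$. It is an *fptas* if the time is also polynomial in $1/\varepsilon$. If $\mathcal P$ is polynomial, then an optimal solution for the average scenario is a $k$-approximation for MIN-MAX REGRET $\mathcal P$ [1, Proposition 4].

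For $v\in\mathbb R^k$, we write $|v|=\sum_s|v_s|$, $\|v\|$ for the Euclidean norm, and $v^+$ for the positive part. Vector inequalities are componentwise. For a function $p$ on $E$, we write $p(A)=\sum_{e\in A}p(e)$.

### 2.3 Matroid intersection

In COMMON BASE, we are given two matroids $M_1,M_2$ on $E$ through independence oracles, and we seek a common base of maximum profit. We assume that a common base exists. We denote its size by $r$ and the rank functions by $r_1,r_2$. This problem is solvable in polynomial time. We write $M/A$ for contraction and $M|A$ for restriction.

The *exchange graph* $G_B$ of a common base $B$ has vertex set $E$. For $y\in B$ and $z\notin B$, it has the arc $(y,z)$ if $B-y+z$ is a base of $M_1$. It has the arc $(z,y)$ if $B-y+z$ is a base of $M_2$. These are the $M_1$-arcs and the $M_2$-arcs. All paths and cycles below are directed. We use three standard facts (see [18, Chapters 39 and 41], and [12] for the third).

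- **(F1)** If $B^*$ is a common base, then $B\triangle B^*$ can be partitioned into cycles of $G_B$.
- **(F2)** If the $M_i$-arcs inside a set $V$ contain exactly one perfect matching of $V$, then $B\triangle V$ is a base of $M_i$.
- **(F3)** If $A$ is a common base of maximum weight for $\omega$, then $\omega=\omega_1+\omega_2$, where $A$ is a base of $M_i$ of maximum weight for $\omega_i$, $i=1,2$.

## 3 General results

### 3.1 Max-min

**Theorem 1** *There is a deterministic algorithm with the following specification. It receives an instance $I$ of* COMMON BASE *with $k$ scenarios of non-negative profits, targets $b_1,\dots,b_k\ge0$, and $\varepsilon\in(0,1/2]$. In time $|I|^{(k/\varepsilon)^{O(1)}}$, where $|I|$ includes the targets, it does one of the following:*

- *it returns a common base $B$ with $val(B,s)\ge(1-\varepsilon)b_s$ for all $s$;*
- *it correctly reports that no common base $B^*$ satisfies $val(B^*,s)\ge b_s$ for all $s$.*

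*In particular,* MAX-MIN COMMON BASE *has a ptas for every constant $k$.*

It suffices to obtain the factor $1-3\varepsilon$ when $1/\varepsilon$ is an integer greater than 3. We fix
$$
L=k+1,\qquad \gamma=\frac{\varepsilon^2}{4L},\qquad \delta=\frac{\gamma^3}{3},\qquad \eta=\frac{\varepsilon^2\delta^2}{48L^2},\qquad D=\Big\lceil\frac{30L^2}{\eta^2}\Big\rceil .
$$
For $u\in[0,1]^k$, let $\hat u$ be obtained by rounding each component down to a multiple of $\gamma$. The first proposition describes how a vector $u$ of shortfalls changes when we lose profit $v$ and gain profit $a$.

**Proposition 1** *Let $u\in[0,1]^k$, $a,v\ge0$ and $0\le\sigma\le\hat u\cdot a$. Then*
$$
\|(u+v-a)^+\|^2\le\|u\|^2+2u\cdot v-2\sigma+|v|^2+\sigma^2/\gamma^2 .
$$

**Proof:** Choose $a'$ with $0\le a'\le a$ and $\hat u\cdot a'=\sigma$, such that $a'_s=0$ whenever $\hat u_s=0$. Then $|a'|\le\sigma/\gamma$ and $u\cdot a'\ge\sigma$. The left-hand side is at most $\|u+v-a'\|^2$. Expanding this square and using $v\cdot a'\ge0$ gives the bound. □

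**Local search.** Consider two matroids on $E$ with a common base, profits $p:E\to\mathbb R_+^k$, and a demand $d\in[0,1]^k$. Assume that all profits and demands are multiples of $1/N$, for an integer $N\ge|E|$.

For a common base $B$, let $\lambda=(d-p(B))^+$ be its *shortfall*. We give each vertex of $G_B$ a *length* $\ell$ and a *gain* $w$, both depending on $B$.

- If $e\notin B$, then $\ell(e)=0$ and $w(e)=\hat\lambda\cdot p(e)$.
- If $e\in B$, then $\ell(e)$ is $\sum_s p_s(e)/\max\{1,p_s(B)\}$ rounded up to a multiple of $1/N$, and $w(e)=-\lambda\cdot p(e)-\gamma\ell(e)$.

If $\lambda_s>0$ then $p_s(B)<1$, so $\lambda\cdot p(e)\le\ell(e)$ for $e\in B$. Therefore
$$
\ell(E)\le L\qquad\text{and}\qquad w(e)\ge-2\ell(e)\ \text{ for all }e\in E. \tag{1}
$$
A cycle $C$ of $G_B$ is *improving* if $\ell(C)\le\delta$ and $w(C)>0$. The base $B$ is *stable* if it has no improving cycle. A closed walk decomposes into cycles. Hence, if $B$ is stable, every closed walk of length at most $\delta$ has gain at most 0, where vertices are counted with multiplicity.

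**Proposition 2** *A stable common base can be computed in time polynomial in $N$ and the size of the data.*

**Proof:** Start with any common base $B$. Dynamic programming over endpoints, number of arcs and length finds a closed walk of maximum gain among those with at most $|E|$ arcs and length at most $\delta$. Thus we can find an improving cycle in any induced subgraph that has one. By repeatedly trying to delete vertices, we obtain an improving cycle $C$ whose vertex set $V$ is minimal under inclusion.

We claim that $B'=B\triangle V$ is a common base. Suppose, by symmetry, that it is not a base of $M_1$. Let $H_i$ be the set of $M_i$-arcs of $C$. By (F2), $V$ has a perfect matching $H_1'\ne H_1$ of $M_1$-arcs. In the multigraph $H_1+H_1'+2H_2$, each vertex has in-degree and out-degree 2.

An arc of $H'_1\setminus H_1$ forms, with a part of $C$, a cycle that misses a vertex of $V$. Extend this cycle to a decomposition of the multigraph into cycles. At most one of these cycles covers all of $V$, and their total gain is $2w(C)>0$. Hence a cycle on a proper subset of $V$ has positive gain. Its length is at most $\ell(C)$, which contradicts minimality.

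Next, we show that the shortfall $\lambda'$ of $B'$ satisfies $\|\lambda'\|<\|\lambda\|$. If $\ell(C)=0$, then no profit is lost, and some scenario with positive shortfall gains profit. So assume $\ell(C)>0$, and set
$$
a=p(V\setminus B),\qquad v_s=\frac{p_s(V\cap B)}{\max\{1,p_s(B)\}} .
$$
We have $|v|\le\ell(C)$ and $p_s(B')\ge\min\{1,p_s(B)\}-v_s+a_s$. Since $d_s\le1$, this gives $\lambda'\le(\lambda+v-a)^+$.

Let $\sigma=\lambda\cdot v+\gamma\ell(C)$. Then $\sigma\le2\ell(C)$, and $w(C)>0$ means that $\sigma<\hat\lambda\cdot a$. By Proposition 1 and $\ell(C)\le\gamma^3/3$,
$$
\|\lambda'\|^2\le\|\lambda\|^2-2\gamma\ell(C)+5\ell(C)^2/\gamma^2<\|\lambda\|^2 .
$$
We replace $B$ by $B'$ and repeat. As $\|\lambda\|^2$ is a multiple of $1/N^2$ and is at most $k$, there are at most $kN^2$ iterations. □

**Structure of a stable base.** We need the following decomposition. The length of a path includes both of its ends.

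**Proposition 3** *There is a set $Z\subseteq B$ with $|Z|\le D$ such that, whenever $x$ and $y$ lie in the same strong component of $G_B-Z$, some path from $x$ to $y$ has length at most $\eta$.*

**Proof:** First put into $Z$ the at most $5L/\eta$ vertices of length greater than $\eta/5$. Suppose that a strong component $S$ of $G_B-Z$ contains vertices $x,y$ such that all paths from $x$ to $y$ inside $S$ are longer than $\eta$.

For $e\in S$, let $\beta(e)$ be the minimum length of a path from $x$ to $e$ inside $S$, and let $\alpha(e)=\beta(e)-\ell(e)$. Each real $\theta$ partitions $S$ into
$$
S^-=\{e:\beta(e)\le\theta\},\qquad Z_\theta=\{e:\alpha(e)\le\theta<\beta(e)\},\qquad S^+=\{e:\alpha(e)>\theta\}.
$$
No arc goes from $S^-$ to $S^+$. Since $\int|Z_\theta|\,d\theta\le L$, some $\theta\in[2\eta/5,3\eta/5]$ has $|Z_\theta|\le5L/\eta$. Add this set to $Z$; its vertices have positive length, so they belong to $B$. A shortest path from $x$ to $y$ inside $S$ has only one vertex in $Z_\theta$, of length at most $\eta/5$. Hence both $S^-$ and $S^+$ have total length at least $\eta/5$.

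Repeat this step as long as possible. To count the steps, maintain a partition of $E\setminus Z$ into groups that are unions of strong components, starting with a single group. A step replaces the group $K\supseteq S$ by $S^-$ and $K\setminus(S^-\cup Z_\theta)$. After $j\ge1$ steps there are $j+1$ groups, each of length at least $\eta/5$. So $j\le5L/\eta$, and $|Z|\le5L/\eta+25L^2/\eta^2\le D$. □

For each $Z\subseteq B$ with $|Z|\le D$, fix a topological order of the strong components of $G_B-Z$, so that arcs go forward. Cut this order into three consecutive, possibly empty, intervals, with vertex sets $X$, $P$ and $Y$. We call $(X,P,Y)$ a *slice* of $B$. All slices can be listed in time $|E|^{O(D)}$.

**Proposition 4** *Let $B$ be stable, with $\lambda_s\ge\varepsilon$ for some $s$. Let $B^*$ be a common base. Let $\mu:E\to\mathbb R^k_+$ vanish outside $B^*$ and satisfy*
$$
\mu(e)\le p(e)\ \text{ and }\ |\mu(e)|\le\eta\quad\text{for all }e,\qquad d\le\mu(E),\qquad|\mu(E)|\le k .
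$$
*Then $B$ has a slice $(X,P,Y)$ with $\eta\le|\mu(P)|\le\delta$.*

**Proof:** Let $\tilde w(e)=\hat\lambda\cdot\mu(e)$ for $e\notin B$, and $\tilde w(e)=w(e)$ for $e\in B$. Then $\tilde w(e)\le w(e)$ and $\tilde w(e)\le|\mu(e)|$ for all $e$. Since $\hat\lambda\cdot\mu(B)\le\lambda\cdot p(B\cap B^*)$, we have
$$
\tilde w(B\triangle B^*)\ge\hat\lambda\cdot\mu(E)-\lambda\cdot p(B)-\gamma L\ge\lambda\cdot(d-p(B))-\gamma k-\gamma L\ge\frac{\varepsilon^2}{2}.
$$
The last step uses $\lambda\cdot(d-p(B))=\|\lambda\|^2\ge\varepsilon^2$.

Partition $B\triangle B^*$ into cycles by (F1). Discard those of length at most $\delta$, since they have no positive gain. Traverse each remaining cycle $C$ and cut it into *segments* as follows: extend the current segment while its length stays at most $\delta/2$, discard the vertex that would exceed this bound, and start a new segment. This gives at most $2\ell(C)/\delta+1\le3\ell(C)/\delta$ segments. The discarded vertices lie in $B$, where $\tilde w\le0$. We thus obtain at most $3L/\delta$ disjoint segments, on which $\tilde w$ sums to at least $\varepsilon^2/2$.

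Take $Z$ from Proposition 3. Call a strong component $S$ of $G_B-Z$ *heavy* if $|\mu(S)|>\delta/2$, and *light* otherwise. There are at most $2k/\delta$ heavy components.

Scan each segment from its beginning. On reaching a vertex $x$ of a heavy component, let $y$ be the last vertex of the segment in that component. Call the subpath from $x$ to $y$ a *block*, and resume the scan after $y$. Each heavy component starts at most one block per segment, so there are at most $6L^2/\delta^2$ blocks.

Each block $Q$ satisfies $\tilde w(Q)\le2\eta$. If $x=y$, this follows from $|\mu(x)|\le\eta$. Otherwise, append to $Q$ a path from $y$ to $x$ of length at most $\eta$. The resulting closed walk has length at most $\delta/2+\eta\le\delta$, so its gain is at most 0. By (1), the appended vertices have total gain at least $-2\eta$. Hence $\tilde w(Q)\le w(Q)\le2\eta$.

The blocks therefore contribute at most $12L^2\eta/\delta^2=\varepsilon^2/4$. Every other vertex of a segment lies in $Z\subseteq B$ or in a light component. So the light components have total $|\mu|$-mass at least $\varepsilon^2/4$.

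In the topological order, the light components form at most $2k/\delta+1\le2L/\delta$ intervals. One of these has mass at least $\varepsilon^2\delta/(8L)\ge\eta$. Let $P$ be its shortest prefix of mass at least $\eta$. Then $|\mu(P)|\le\eta+\delta/2\le\delta$. □

**Replacing a part of an unknown base.** A slice does not split the instance into independent parts: the subsets of $P$ that complete $B^*\setminus P$ depend on this unknown set. Nevertheless, a short list contains a good completion for every $B^*$.

**Proposition 5** *Given a slice $(X,P,Y)$ of a common base $B$ and rational weights $\omega$ on $P$, one can compute a list of $|E|^{O(D)}$ subsets of $P$, with polynomial time per entry, that has the following property. For every common base $B^*$, some $A$ in the list is such that $(B^*\setminus P)\cup A$ is a common base and $\omega(A)\ge\omega(B^*\cap P)$.*

**Proof:** Scale $\omega$ to integers and add $2^{-j}$ to the weight of the $j$th element. This preserves strict comparisons, and distinct sets now have distinct weights. Define the matroids
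$$
K_1=(M_1/X)|P,\qquad K_2=(M_2/Y)|P .
$$
Enumerate all $S\subseteq P$ with $|S|\le6D$, and all $S_0,S_1,S_2\subseteq S$. For each choice, find the heaviest $J\subseteq P\setminus S$ such that $J\cup S_i$ is a base of $K_i$ for $i=1,2$. This is a weighted matroid intersection problem. If $J$ exists, put $J\cup S_0$ in the list.

Fix a common base $B^*$, and let $Z=E\setminus(X\cup P\cup Y)$. We first show that $B^*$ nearly spans both sides of the slice. Let $(W,W')$ be either $(X,P\cup Y)$ or $(X\cup P,Y)$. No arc goes from $W'$ to $W$. By considering fundamental circuits with respect to $B$, we see that $(B\cap W)\cup Z$ spans $W$ in $M_1$, and $(B\cap W')\cup Z$ spans $W'$ in $M_2$. Thus
$$
r_1(W\cup Z)+r_2(W'\cup Z)\le r+D .
$$
Also $r_2(W'\cup Z)\ge r-|B^*\cap W|$ and $r_1(W\cup Z)\ge r-|B^*\cap W'|$. It follows that
$$
r_1(W)\le|B^*\cap W|+D,\qquad r_2(W')\le|B^*\cap W'|+D. \tag{2}
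$$

Let $T_i=(M_i/(B^*\setminus P))|P$ and $n=|B^*\cap P|$. Both $T_1$ and $T_2$ have rank $n$, and their common bases are exactly the subsets of $P$ that complete $B^*\setminus P$.

We claim that, for any order of $P$, the greedy bases of $T_i$ and $K_i$ differ in at most $3D$ elements. By symmetry, take $i=1$. Let $Q_1=(M_1/(X\cup(B^*\setminus P)))|P$. By (2),
$$
\operatorname{rank}Q_1\ge r-r_1(X)-|B^*\setminus(X\cup P)|\ge n-D,
$$
$$
\operatorname{rank}K_1=r_1(X\cup P)-r_1(X)\le n+D .
$$
The greedy algorithm rejects an element exactly when earlier elements span it, and further contraction preserves spanning. So the greedy base of $Q_1$ is contained in those of $T_1$ and $K_1$. These two bases have at most $D$ and $2D$ other elements, respectively, which proves the claim.

Let $A$ be the heaviest common base of $T_1$ and $T_2$. Then $\omega(A)\ge\omega(B^*\cap P)$, and it remains to show that $A$ is in the list. Write $\omega=\omega_1+\omega_2$ by applying (F3) to $T_1,T_2$. For each $i$, order $P$ by non-increasing $\omega_i$, breaking ties in favour of $A$. The greedy base of $T_i$ is then $A$. Let $A_i$ be the greedy base of $K_i$; it has maximum $\omega_i$-weight. Put
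$$
S=(A\triangle A_1)\cup(A\triangle A_2),\qquad S_0=A\cap S,\qquad S_i=A_i\cap S .
$$
By the claim, $|S|\le6D$, so this choice is enumerated.

Since $(A\setminus S)\cup S_i=A_i$, the set $A\setminus S$ is a feasible choice for $J$. For any feasible $J$, the optimality of $A_i$ gives $\omega_i(J)\le\omega_i(A\setminus S)$ for $i=1,2$. Adding these, $\omega(J)\le\omega(A\setminus S)$. Distinct sets have distinct weights, so the algorithm finds $J=A\setminus S$ and lists $A$. □

**Proof of Theorem 1:** Drop the scenarios with $b_s=0$. Let $N=m/\varepsilon$, and let $p_s(e)$ be $c^s_e/b_s$ rounded down to a multiple of $1/N$.

*The algorithm.* We explore a search tree to depth $\lfloor k/\eta\rfloor$. A node is a pair $(F,E')$ of disjoint sets, where $F$ is already chosen and $E'$ is undecided. The root is $(\emptyset,E)$. A node is processed as follows.

1. Discard the node unless some common base lies between $F$ and $F\cup E'$.
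2. Apply Proposition 2 to the matroids $(M_i/F)|E'$, with demands $d_s=(1-2\varepsilon-p_s(F))^+$. Let $B$ be the resulting stable base. If its shortfall is below $\varepsilon$ in every scenario, return $F\cup B$ and stop.
3. For each $e\in E'$, create the child $(F+e,E'-e)$.
4. For each slice $(X,P,Y)$ of $B$ and each $\nu\in\{0,\gamma,2\gamma,\dots,1\}^k$, apply Proposition 5 in the same matroids with $\omega(e)=\nu\cdot p(e)$. For each $A$ in the list, create the child $(F\cup A,E'\setminus P)$.

If no node returns a base, report that the targets cannot be met.

A node has at most $m^{O(D)}(1+1/\gamma)^k$ children. Since $D$, $1/\gamma$ and $1/\eta$ are polynomial in $k/\varepsilon$, the running time is as stated. A returned set is a common base with $p_s(F\cup B)\ge1-3\varepsilon$ for all $s$, as required.

*Correctness.* Suppose that a common base $B^*$ meets the targets, so that $p_s(B^*)\ge1-\varepsilon$. Define
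$$
\mu_s(e)=(1-\varepsilon)\,p_s(e)/p_s(B^*)\ \text{ for }e\in B^*,\qquad\mu_s(e)=0\ \text{ otherwise.}
$$
Then $\mu\le p$ and $\mu_s(E)=1-\varepsilon$. Call a node $(F,E')$ *good* if $F\cup(B^*\cap E')$ is a common base and some $u\in\mathbb R^k_+$ satisfies
$$
p(F)+u\ge\mu(E\setminus E'),\qquad\|u\|^2\le3\gamma\,|\mu(E\setminus E')|. \tag{3}
$$
The root is good. We show that a good node either returns a base or has a good child for which $|\mu(E')|$ is smaller by at least $\eta$. Since $|\mu(E)|<k$, this proves that a base is returned.

Consider a good node that does not return. By (3), $\|u\|^2\le3\gamma k\le\varepsilon^2$. Hence $\mu_s(E')\ge1-2\varepsilon-p_s(F)$ for all $s$, and so $d\le\mu(E')$.

If some $e\in E'$ has $|\mu(e)|>\eta$, then $e\in B^*$, and the child $(F+e,E'-e)$ is good with the same $u$.

Otherwise, Proposition 4 applies to the matroids $(M_i/F)|E'$ and the base $B^*\cap E'$. It gives a slice for which $v=\mu(P)$ satisfies $\eta\le|v|\le\delta$. Take $\nu=\hat u$. By Proposition 5, some child $(F\cup A,E'\setminus P)$ is such that $F\cup A\cup(B^*\cap(E'\setminus P))$ is a common base and
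$$
\hat u\cdot p(A)\ge\hat u\cdot p(B^*\cap P)\ge\hat u\cdot v .
$$
The vector $u'=(u+v-p(A))^+$ satisfies the first inequality of (3) for this child. Proposition 1, with $\sigma=\hat u\cdot v\le|v|$, gives
$$
\|u'\|^2\le\|u\|^2+2\gamma|v|+2|v|^2/\gamma^2\le\|u\|^2+3\gamma|v| .
$$
So the second inequality holds as well, and the child is good.

*The ptas.* Use the same integer target $b$ in all scenarios. The target 0 always succeeds, and a sufficiently large target always fails. Bisection finds $b$ such that the algorithm succeeds for $b$ and fails for $b+1$. The optimum is then at most $b$, and the base found has value at least $(1-3\varepsilon)b$. □

### 3.2 Min-max regret

The regret version of the same problem has no ptas. As in [15], we hide a base with a prescribed number of red elements. In addition, we confine this number to three consecutive values, so that missing the hidden base doubles the regret.

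**Theorem 2** *Let $k\ge2$. Suppose that a possibly randomized algorithm for* MIN-MAX REGRET COMMON BASE *with $k$ scenarios achieves a ratio below 2 with probability at least $1/2$. Then it needs at least $\frac12\binom{2t}{t}-1$ independence queries on instances with $4t$ elements. This holds even if all profits are 0 or 1 and $M_2$ is a partition matroid.*

**Proof:** Let $E$ consist of $2t$ pairs, each with one red and one blue element. The bases of $M_2$ are the *transversals*, which take one element from each pair. A transversal is *balanced* if it has $t$ red elements. Two distinct balanced transversals differ in at least two pairs.

Let $M_0$ have as bases the sets of size $2t$ with $t-1$, $t$ or $t+1$ red elements. It is a truncated partition matroid. Given a family $\mathcal W$ of balanced transversals, let the bases of $M_1$ be those of $M_0$, except the balanced transversals outside $\mathcal W$.

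We check the exchange axiom. Let $B,B'$ be bases of $M_1$ and $e\in B\setminus B'$. Some $f\in B'\setminus B$ makes $H=B-e+f$ a base of $M_0$. Suppose that $H$ is one of the excluded transversals. Then $H\ne B'$, so there is $f'\in B'\setminus H$, and $f'\notin B$. The set $B-e+f'$ differs from $H$ by one exchange. It is therefore a base of $M_0$ and is not a balanced transversal. Hence it is a base of $M_1$, and $M_1$ is a matroid.

Scenario 1 counts red elements, and all other scenarios count blue elements. Every scenario has optimal value $t+1$. The members of $\mathcal W$ have maximum regret 1, and all other common bases have maximum regret 2.

Let $\mathcal W=\{W\}$, where $W$ is a uniformly random balanced transversal. The algorithm must output $W$. Fix its random bits, and suppose that it makes at most $q$ queries. Until it queries $W$, it receives the same answers as for $\mathcal W=\emptyset$. So it succeeds for at most $q+1$ of the $\binom{2t}{t}$ choices of $W$. Averaging over the random bits gives the bound. □

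**Corollary 1** *With two scenarios, the best ratio achievable in oracle-polynomial time for* MIN-MAX REGRET COMMON BASE *is exactly 2.*

**Proof:** Combine Theorem 2 with the $k$-approximation recalled in Section 2.2. □

For general polynomial problems, the gap between the criteria is as large as it can be.

**Theorem 3** *There is a problem $\mathcal P$, all of whose solutions in an instance have the same size, with the following properties.*

1. *Linear functions can be minimized and maximized over its solutions in polynomial time, and its exact version has a pseudo-polynomial algorithm.*
2. *For every constant $k$,* MIN-MAX $\mathcal P$ *and* MAX-MIN $\mathcal P$ *have fptas's.*
3. *For every constant $k\ge2$, it is NP-hard to approximate* MIN-MAX REGRET $\mathcal P$ *within any ratio below $k$.*

**Proof:** The construction is given in Appendix A. □

### 3.3 General remarks

In the instances of Theorem 2, the hidden base has max-min value $t$, and all other common bases have value $t-1$. So in the oracle model, for $k\ge2$, MAX-MIN COMMON BASE has neither an fptas nor a pseudo-polynomial algorithm. Theorem 1 is therefore out of reach of the schemes in [1, 17].

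Non-negative profits are essential in Theorem 1. If we subtract $(t-1)/(2t)$ from every profit in these instances, the two values become 1 and 0. No finite ratio is then achievable with polynomially many queries, although all solutions still have non-negative values.

Theorem 3 shows that the two characterizations in [1] describe different classes of polynomial problems. It also bears on the reduction from regret to min-max for solutions of fixed size [1, Proposition 5]. That reduction assumes a min-max algorithm that accepts negative coefficients. Unless $P=NP$, this assumption cannot be dropped.

## 4 Applications

Throughout this section, $k$ and $\varepsilon\in(0,1/2]$ are constants, and all algorithms are deterministic.

### 4.1 Multi-objective common bases

**Corollary 2** *For $k$ non-negative profit functions, one can compute in polynomial time a set of common bases with the following property. For every common base $B^*$, some member $B$ satisfies $val(B,s)\ge(1-\varepsilon)\,val(B^*,s)$ for all $s$.*

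**Proof:** Apply Theorem 1, with accuracy $\varepsilon/2$, to every target vector whose $s$th entry is 0 or a power of $(1-\varepsilon/2)^{-1}$ between 1 and $\sum_ec^s_e$. There are polynomially many such vectors. One of them lies below the value vector of $B^*$ and within a factor $1-\varepsilon/2$ of it. □

Selecting the best member of this set gives a ptas for maximizing the product of the $k$ values. It also gives one for maximizing $\min_s val(B,s)/val^*_s$, when all $val^*_s$ are positive. Thus the worst *fraction* of a scenario optimum can be approximated arbitrarily well, while the worst *difference* cannot.

### 4.2 Approximately exact common bases

**Corollary 3** *Let $c^1,\dots,c^k$ be integer weights of either sign, with absolute values at most $W$. Suppose that some common base has prescribed values $t_1,\dots,t_k$. Then one can find in polynomial time a common base $B$ with $|val(B,s)-t_s|\le\varepsilon rW$ for all $s$.*

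**Proof:** Apply Theorem 1, with accuracy $\varepsilon/2$, to the $2k$ profit functions $W\pm c^s$ and the targets $rW\pm t_s$. All targets lie in $[0,2rW]$, and every base has $r$ elements. □

### 4.3 Arc-connected orientations

Consider a loopless $2h$-edge-connected graph in which each direction of each edge has a non-negative profit in each scenario. We seek an $h$-arc-connected orientation.

**Corollary 4** *The max-min version of this problem has a ptas.*

**Proof:** Let $E$ contain both directions of every edge, and let $M_2$ allow one direction per edge. Call $A\subseteq E$ independent in $M_1$ if some $h$-arc-connected orientation has, at every vertex, in-degree at least that of $A$. It is known that $M_1$ is a matroid, that independence can be tested in polynomial time, and that the common bases are the $h$-arc-connected orientations (see [11, 13] and [18, Chapter 61]). Theorem 1 applies. □

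## 5 Conclusions

With a constant number of scenarios and non-negative profits, the max-min version of matroid intersection has a ptas, even though it has no pseudo-polynomial algorithm in the oracle model. The regret criterion is strictly harder for this problem. For general polynomial problems, even an fptas for both other criteria gives no improvement on the ratio $k$ for regret, unless $P=NP$.

Our scheme has a very large exponent. It handles lower bounds on profits, and we have not treated multiplicative upper bounds on costs. For $k\ge3$, we have only shown that the best ratio for MIN-MAX REGRET COMMON BASE lies between 2 and $k$. It would be interesting to know whether it is bounded independently of $k$.

## A Proof of Theorem 3

We describe solutions by 0-1 vectors and allow integer coefficients of either sign. To return to the setting of Section 2.1, append the complement of every variable. All solutions then have the same size. Moreover, every linear function can be written with non-negative coefficients up to an additive constant, and constants do not affect regrets.

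**The problem.** An instance consists of a CNF formula $\varphi$ on $n\ge1$ variables and an integer $h\ge2$ in unary. A *block* is a 0-1 matrix with $h-1$ columns and with rows indexed by $\mathbb Z_h$. It is *pure* if its entries are all 0 or all 1. It is *mixed of type* $t\in\mathbb Z_h$ if each row $j$ has $(j-t)\bmod h$ ones.

A sequence of $n$ blocks is a vector in $\{0,1\}^q$, where $q=nh(h-1)$. A sequence of pure blocks encodes a truth assignment. Let $X_0$ consist of:

- the sequences of pure blocks that satisfy $\varphi$;
- all sequences with one mixed block and $n-1$ pure blocks.

For $x\in\{0,1\}^q$, let $\langle x\rangle=\sum_{j=1}^q2^{j-1}x_j$. The solutions of $\mathcal P$ are the *diagonal* pairs $(x,x)$ with $x\in X_0$, and the *off-diagonal* pairs $(x,x')\in\{0,1\}^q\times\{0,1\}^q$ with $\langle x\rangle>\langle x'\rangle$.

**Linear optimization.** It suffices to minimize. For off-diagonal pairs, enumerate the highest position where $x$ and $x'$ differ. The remaining positions can then be optimized separately.

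For diagonal pairs, we must minimize over $X_0$. A cheapest mixed block in a given position is found by sorting each row and trying all types. So we can find a cheapest sequence with one mixed block. We can also find a cheapest sequence $y^0$ of pure blocks, ignoring $\varphi$.

Choose a type uniformly, and then a uniformly random mixed block of that type. Each entry has expectation $1/2$. Thus, in each position, the cheapest mixed block costs at most the average of the two pure blocks.

A pure sequence $y\ne y^0$ uses, in some position, a pure block that costs at least this average. Replacing it by the cheapest mixed block gives a member of $X_0$ that costs no more than $y$. Hence the optimum over $X_0$ is attained either by the cheapest sequence with one mixed block, or by $y^0$ if it satisfies $\varphi$.

**The exact version.** We seek a solution with $w\cdot x+w'\cdot x'=T$. Dynamic programming over positions, recording the partial sum and the state of the comparison, finds an off-diagonal solution in pseudo-polynomial time if there is one.

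Suppose that there is none, and let
$$
U=\{x\in\{0,1\}^q:(w+w')\cdot x=T\}.
$$
If $x,x'\in U$ had $\langle x\rangle>\langle x'\rangle$ and $w\cdot x=w\cdot x'$, then $(x,x')$ would be an off-diagonal solution of value $T$. So the values $w\cdot x$ are distinct on $U$, and $|U|\le1+\sum_j|w_j|$. We list $U$ by backtracking through the usual subset-sum table, and test each element for membership in $X_0$. This proves property 1.

**Min-max and max-min.** Consider $k$ scenarios with non-negative coefficients at most $c_{max}$ on $m$ variables, and put $R=m\,c_{max}+1$. A solution has value vector $v\in\{0,\dots,R-1\}^k$ if and only if its value for $\sum_sR^{s-1}c^s$ equals $\sum_sR^{s-1}v_s$. For constant $k$, we can test all $R^k$ vectors in time polynomial in the input size and $c_{max}$. Both versions are therefore solvable within such a bound. By [1, Theorem 1], recalled in the introduction, they have fptas's. This proves property 2.

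**Min-max regret.** Take $h=k$ and index the scenarios by $\mathbb Z_k$. Let $a_j(x)$ be the total number of ones in row $j$ over all blocks of $x$. In scenario $s$, minimize
$$
f_s(x,x')=1+a_{s-1}(x)-a_s(x)+(q+k)\big(\langle x\rangle-\langle x'\rangle\big).
$$
The coefficients have polynomially many bits. There are three kinds of solutions.

- An off-diagonal pair has $f_s\ge k+1$ for every $s$.
- A diagonal pair with a mixed block of type $t$ has $f_t=k$, and $f_s=0$ for $s\ne t$.
- A diagonal pair that encodes a satisfying assignment has $f_s=1$ for every $s$.

Since $k\ge2$, every scenario has optimal value 0, so $f_s$ is the regret in scenario $s$. Satisfying assignments have maximum regret 1, and every other solution has maximum regret at least $k$. An algorithm with ratio below $k$ therefore finds a satisfying assignment whenever one exists. This proves property 3. □
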